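# Audited Linear Contextual Bandits: With Arm-Specific Parameters, Unknown Misspecification Costs Only Logarithms in Oblivious Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret bounds for balanced linear contextual bandits assume that each of the $K$ arms has a mean reward that is exactly linear in a $d$-dimensional context. We let the linear model of each arm be wrong by an unknown, uniformly bounded amount, with maximum $\epsilon$ and root mean square $\bar\epsilon$ over the arms. In oblivious environments with independent sub-Gaussian noise, one algorithm that knows neither quantity has regret

$$\tilde O\Big(\sqrt{dKT}+\epsilon T+\min\big\{\epsilon\sqrt d\,T,\ \sqrt{\bar\epsilon K}\,d^{1/4}T^{3/4}\big\}\Big).$$

For $T\ge d^2K^2$ this is optimal up to logarithms, even among algorithms that know $\epsilon$ and $\bar\epsilon$. If the contexts and the model errors may react to the history, such simultaneous optimality is in general impossible. For that case we determine, up to logarithms, the trade-off between the regret $B$ under a correct model and the regret under a wrong one, for $T\ge d^2K^3$ and all $B$ above $\tilde O(\sqrt{dKT\min\{d,\sqrt K\}})$. The results are statistical: the algorithm takes time exponential in $d$.

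## 1 Introduction

A contextual bandit learns which treatment suits which individual while it assigns the treatments. A common design fits one linear reward model per arm. Such models are rarely correct, and the learner seldom knows how wrong they are. Guarding against a large error requires exploration that is wasted when the error is small.

Dimakopoulou, Zhou, Athey and Imbens (2019) proposed balanced linear Thompson sampling (BLTS) and balanced linear UCB (BLUCB) to reduce the harm of a wrong model. The stronger of the two bounds in their main theorem is $\tilde O(\sqrt{dKT})$, for BLUCB. That theorem assumes exact linearity, so their evidence under misspecification is experimental. We remove this assumption with a different algorithm, *audited linear elimination* (ALE). It measures the total error of its own forecasts by examining a few randomly chosen arms closely and the others lightly.

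Misspecification of size $\epsilon$ has been studied extensively since 2018. Du et al. (2020) and Lattimore, Szepesvári and Weisz (2020) showed that it can be amplified by a factor of $\sqrt d$. With one parameter per arm, known methods give the following bounds.

| Method | Regret, up to logarithms |
|---|---|
| Takemura et al. (2021), applied in dimension $dK$ | $\sqrt{dKT}+\epsilon\sqrt{dK}\,T$ |
| Foster and Rakhlin (2020); Foster et al. (2020) for unknown $\epsilon$ | $K\sqrt{dT}+\epsilon\sqrt K\,T$ |
| EXP4 (Auer et al. 2002) over a net of greedy policies | $K\sqrt{dT}+\epsilon T$ |

The first two rows are computationally efficient, and Foster et al. also allow a time-averaged error. Neu and Olkhovskaya (2020) suggested that $\sqrt{dKT}+\epsilon\sqrt{\min\{d,K\}}\,T$ should be attainable. Krishnamurthy, Hadad and Athey (2021) used a misspecification test to adapt under i.i.d. contexts. In general contextual bandits, adapting to an unknown complexity has a polynomial price (Marinov and Zimmert 2021).

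The closest work in technique is that of Jin (2026), on well-specified bandits with a shared parameter and adaptive action sets. We use Jin's device of enumerating short sequences of repairs to a ridge estimate, which is related to the experts of Ben-David, Pál and Shalev-Shwartz (2009). We also use:

- the layers of Auer (2002) and Chu et al. (2011);
- defensive forecasting (Vovk, Takemura and Shafer 2005);
- the idea of ignoring small disagreements between predictors (Amortila, Cao and Krishnamurthy 2024);
- precision sampling, from streaming algorithms (Andoni, Krauthgamer and Onak 2011).

We prove the bound in the abstract for oblivious environments. It implies the rate suggested by Neu and Olkhovskaya, and it can be polynomially smaller than that rate and every row of the table. A matching lower bound for $T\ge d^2K^2$ shows that knowing the misspecification is worth at most logarithmic factors.

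For environments that choose contexts and model errors adaptively, we prove the bound

$$\tilde O\Big(B+\epsilon T+\min\big\{\epsilon\sqrt d\,T,\ (dK^2\bar\epsilon^2/B)^{1/3}\,T\big\}\Big)$$

for any chosen $B$ above $\tilde O(\sqrt{dKT\min\{d,\sqrt K\}})$. For $T\ge d^2K^3$, no algorithm whose worst-case well-specified regret is $B$ improves on this by more than logarithmic factors.

## 2 Problem Formulation & Algorithms

### 2.1 Contextual Bandit Setting

There are $K\ge2$ arms and a known horizon $T$. In round $t$ the environment chooses a context $x_t\in\mathbb R^d$ and mean rewards $\mu_t\in\mathbb R^K$. The learner sees $x_t$, plays $a_t\in[K]$ and receives $r_t=\mu_t(a_t)+\eta_t$. Regret is measured against the truly best arm:

$$R(T)=\sum_{t=1}^T\Big(\max_a\mu_t(a)-\mu_t(a_t)\Big).$$

Throughout, $c$ and $C$ are positive universal constants, and $\|x\|_M=\sqrt{x^\top Mx}$. For a confidence parameter $\delta\in(0,1)$, let

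$$L=\lceil2\log(150KT/\delta)\rceil,\qquad H=\sum_{j=1}^K\frac1j\le L.$$

### 2.2 Linear Contextual Bandits

Ridge regression for one arm keeps $V=I+\sum x_ux_u^\top$ and $b=\sum r_ux_u$. At a context $x$ it predicts $x^\top V^{-1}b$, with width $\|x\|_{V^{-1}}$.

A layered algorithm keeps a separate regression for each accuracy $\Delta_\ell=2^{-\ell}$. Layer $\ell$ either plays an arm whose width is too large, or discards the arms that look worse by a multiple of $\Delta_\ell$ and passes the rest on. The width does not reflect misspecification, so a biased prediction can discard the best arm again and again.

### 2.3 Linear Contextual Bandits with Auditing

ALE runs in epochs. An epoch has a resolution $\rho=2^{-J}\in[T^{-1/2},1]$, a width parameter $\beta\ge1$, and layers $\ell=0,\dots,J$. It starts with no data and numbers its rounds from 1. Define

$$q_\ell=\frac{\rho}{2L\Delta_\ell},\qquad \psi_z(u)=\operatorname{sign}(u)\,(|u|-z)_+ .$$

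**Forecasts.** Each pair $(\ell,a)$ has its own $V$ and $b$. A *schedule* is a vector $\sigma\in\mathbb Z^T$ with $\|\sigma\|_1\le6dL$. It defines the repaired prediction

$$f_t^\sigma=\operatorname{clip}_{[-1,1]}\Big[x_t^\top V^{-1}\Big(b+\frac{\beta^2}{\Delta_\ell}\sum_{u\le t}\sigma_ux_u\Big)\Big].$$

The pair keeps a score $G^\sigma$ for each schedule, initially zero, and the weight $W^\sigma=\exp(G^\sigma/20-L\|\sigma\|_1)$. Its forecast $g=g_{t,\ell}(a)$ is the smallest solution in $[-1,1]$ of

$$\sum_\sigma W^\sigma\,\psi_{3\Delta_\ell}(f^\sigma_t-g)=0.\tag{1}$$

A solution exists because the left side is continuous, nonnegative at $-1$ and nonpositive at $1$.

**Audits.** The epoch draws independent uniform permutations $\pi_1,\dots,\pi_L$ of $[K]$. It fixes a $\rho$-net $\mathcal N$ of the unit ball with $|\mathcal N|\le(3/\rho)^d\le e^{dL}$. It keeps scores $Z^\vartheta_{\ell,i,a}$, initially zero, for $\vartheta\in\mathcal N$ and $i\in[L]$. The audit statistic of layer $\ell$ is

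$$Z_\ell=\min_{i}\ \max_{a,\vartheta}\ Z^\vartheta_{\ell,i,a}.$$

> **Algorithm 1: one round of an epoch.**
> Set $A=[K]$. The round ends as soon as an arm is played and the stated update is made. For $\ell=0,\dots,J$:
>
> 1. *Regression.* If some $a\in A$ has $\|x_t\|_{V_{\ell,a}^{-1}}>\Delta_\ell/\beta$, play the smallest such $a$ and update $V_{\ell,a}$ and $b_{\ell,a}$.
> 2. Otherwise compute $g(a)=g_{t,\ell}(a)$ for all $a\in A$, and take one of three branches.
>    - *Training, with probability $q_\ell$.* Draw $a$ uniformly from $[K]$ and play it. For every $\sigma$, add $\lambda(r_t-g(a))-\lambda^2/2$ to $G^\sigma_{\ell,a}$, where $\lambda=\psi_{3\Delta_\ell}(f_t^\sigma-g(a))$.
>    - *Audit, with probability $q_\ell$.* Draw $(i,a)$ with probability $1/(LH\pi_i(a))$ and play $a$. For every $\vartheta$, add $\lambda(r_t-g(a))-6\Delta_\ell|\lambda|-\lambda^2/2$ to $Z^\vartheta_{\ell,i,a}$, where $\lambda=\psi_{8\Delta_\ell}(x_t^\top\vartheta-g(a))$.
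>    - *Elimination, otherwise.* Replace $A$ by $\{a\in A:g(a)\ge\max_Ag-22\Delta_\ell\}$.
>
> If a drawn arm is not in $A$, or if all layers are passed, play $\min A$ and update nothing.

> **Algorithm 2: ALE.**
> Set $\beta^2=4L$. Start with the smallest integer power of two $\rho$ such that $\rho^2\ge dKL^7/T$. After each round, raise an *alarm* if $\max_\ell Z_\ell>\tau:=\rho^2T/(KL^6)$. On an alarm, double $\rho$ and start a new epoch.

For adaptive environments we use **ALE($B$)**, which runs a single epoch without alarms. It takes $\beta^2=L\min\{5d,\sqrt K\}$ and the smallest integer power of two $\rho\ge B/T$. Both algorithms play arbitrarily if $\rho>1$.

## 3 Theoretical Guarantees for ALE

**Assumption 1 (Approximate linearity).** There are fixed vectors $\theta_a$ and numbers $\epsilon_a\in[0,1]$ such that, for all $t$ and $a$,

$$\|x_t\|_2\le1,\qquad\|\theta_a\|_2\le1,\qquad|\mu_t(a)-x_t^\top\theta_a|\le\epsilon_a .$$

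**Definition 1.** An environment has *level* $(\epsilon,\bar\epsilon)$ if $\max_a\epsilon_a\le\epsilon$ and $\frac1K\sum_a\epsilon_a^2\le\bar\epsilon^2$. We always take $\epsilon/\sqrt K\le\bar\epsilon\le\epsilon\le1$, which loses no generality. Level $(0,0)$ is called *well-specified*. The case $\bar\epsilon=\epsilon$ is ordinary uniform misspecification.

**Definition 2.** An *adaptive* environment may choose $(x_t,\mu_t)$ using the history before round $t$ and private randomness. An environment is *oblivious* if the sequence $(x_t,\mu_t)$ is fixed in advance and $\eta_t$ is coordinate $a_t$ of a noise vector with 1-sub-Gaussian coordinates. These vectors must be independent across rounds and independent of the learner's randomness.

**Assumption 2 (Sub-Gaussian noise).** Conditionally on everything that precedes the reward of round $t$, we have $\mathbb E\,e^{z\eta_t}\le e^{z^2/2}$ for all real $z$.

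**Remark 1.** Dimakopoulou et al. formulate their problem with i.i.d. context–reward pairs. That model is oblivious once we condition on the contexts. They also remark that their contexts may be adaptive. We neither use nor recover a $\sqrt{dKT}$ bound in that case. The analysis of Chu et al., which they follow, needs obliviousness, and Jin (2026) shows that the corresponding rate for a shared parameter is unattainable with adaptive action sets.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold at every level $(\epsilon,\bar\epsilon)$. Neither algorithm is given the level.*

1. *In an oblivious environment, with probability at least $1-\delta$, ALE has*
$$R(T)\le C\Big[L^{7/2}\sqrt{dKT}+\epsilon T+\min\big\{\epsilon\sqrt{dL}\,T,\ L^{7/4}\sqrt{\bar\epsilon K}\,d^{1/4}T^{3/4}\big\}\Big].$$

2. *Let $B\ge L^{3/2}\sqrt{dKT\min\{d,\sqrt K\}}$. In an adaptive environment, with probability at least $1-\delta$, ALE($B$) has*
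$$R(T)\le C\Big[B+\epsilon T+\min\big\{\epsilon\sqrt{dL}\,T,\ L^{4/3}(dK^2\bar\epsilon^2/B)^{1/3}\,T\big\}\Big].$$

**Theorem 2.** *Let $D=d/\log K$. Fix a level $(\epsilon,\bar\epsilon)$ and any algorithm, which may know the level. All environments below satisfy Assumptions 1 and 2.*

1. *If $T\ge d^2K^2$, some i.i.d. environment of this level gives*
$$\mathbb E R(T)\ge c\Big[\sqrt{dKT}+\epsilon T+\min\big\{\epsilon\sqrt D\,T,\ \sqrt{\bar\epsilon K}\,D^{1/4}T^{3/4}\big\}\Big].$$

2. *Let $T\ge d^2K^3$, and let $B$ be the supremum of the algorithm's expected regret over well-specified adaptive environments. Some adaptive environment of level $(\epsilon,\bar\epsilon)$ gives*
$$\mathbb E R(T)\ge c\Big[B+\epsilon T+\min\big\{\epsilon\sqrt D\,T,\ (DK^2\bar\epsilon^2/B)^{1/3}\,T\big\}\Big].$$

Theorem 1 is proved in Appendix A and Theorem 2 in Section 4. Taking $\delta=1/T$ turns the upper bounds into bounds in expectation.

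**Remark 2.** We ignore logarithms here and take $T$ as large as Theorem 2 requires.

For uniform misspecification in oblivious environments, the rate $\sqrt{dKT}$ stated for BLUCB remains attainable exactly when $\epsilon\lesssim\sqrt{\max\{d,K\}/T}$.

The $T^{3/4}$ term is the geometric mean of $\sqrt{dKT}$ and $\bar\epsilon\sqrt K\,T$. Hence part 1 of Theorem 1 is never worse than the bounds quoted in the introduction. For $d=K$ and $\epsilon=\bar\epsilon=K/\sqrt T$, each of those bounds is at least $K^{3/2}\sqrt T$, while ours is $K^{5/4}\sqrt T$.

For adaptive environments, take $K=d^4$ and $\epsilon=\bar\epsilon=K\sqrt{d/T}$. One choice of $B$ gives regret $d\sqrt{KT}$ under a correct model, and another gives $\epsilon T$ at this level. By Theorem 2, every algorithm with the first guarantee suffers $\epsilon\sqrt d\,T$ at this level. So the two guarantees cannot be combined.

The idea behind part 1 of Theorem 1 is as follows. The regret of a layer is controlled by the sum of the forecast errors of its $K$ arms. Testing one arm has a statistical cost proportional to $d$, so uniform testing costs $dK$, which is too much. But only the sum is needed. A large sum comes either from a few large errors, which light testing detects, or from many moderate ones, of which some belong to a heavily tested arm. Sampling arms in inverse proportion to a random rank covers both cases at a cost of about $d$. An adaptive environment defeats this by reacting to the arms being tested.

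## 4 Synthetic Hard Examples

We arrange $N$ distinct contexts in $s$ groups of size $k\le\lceil K/2\rceil$. A *labelling* $h$ assigns an arm to every context and is injective on each group. Its *reward table* is $\Delta\mathbf 1\{h(x)=a\}$. Following Du et al. (2020) and Lattimore et al. (2020), we make the table nearly linear by using nearly orthogonal vectors.

**Lemma 1.** *Let $0<\epsilon\le\Delta\le\epsilon\sqrt D/8$ and $\Delta\le d^{-1/2}$. There is such an arrangement of*

$$N\ge\frac{KD\bar\epsilon^2}{256\Delta^2}$$

*unit vectors in $\mathbb R^d$ for which every reward table has level $(\epsilon/2,\bar\epsilon/2)$. Moreover, some $\theta_0$ in the unit ball has $x^\top\theta_0=\Delta/2$ for all these vectors.*

*Proof.* Put $y=D\bar\epsilon^2/(64\Delta^2)$, so that $1/K\le y\le d$. Take

$$s=\max\{1,\lfloor y\rfloor\},\qquad k=\min\{\lceil K/2\rceil,\lfloor Ky\rfloor\}.$$

Then $N=sk\ge Ky/4$.

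Give each group its own block of $m=\lfloor d/s\rfloor$ coordinates, and draw its vectors uniformly from $\{\pm m^{-1/2}\}^m$. Let $\gamma^2=4\log K/m\le8s/D$. By Hoeffding's inequality, some pair in a group has absolute inner product above $\gamma$ with probability at most $k(k-1)/K^2<1$. Fix a choice with no such pair in each group.

Set $\theta_a=\Delta\sum_{x:h(x)=a}x$. Its norm is at most $\Delta\sqrt s\le1$. It matches the table within $\gamma\Delta$, and exactly if $a$ labels no context.

- If $y\ge1$, then $\gamma^2\Delta^2\le\bar\epsilon^2/8$.
- If $y<1$, then $\gamma^2\Delta^2\le8\Delta^2/D\le\epsilon^2/8$. At most $Ky$ arms are labels, so the mean square error over arms is at most $8y\Delta^2/D=\bar\epsilon^2/8$.

In both cases $\gamma<1$, so the vectors are distinct.

Finally, negate vectors where needed so that the first coordinate in each vector's block is positive. Let $\theta_0$ equal $\Delta\sqrt m/2$ on these $s$ coordinates and zero elsewhere. Its norm is at most $\Delta\sqrt d/2$. ∎

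### 4.1 I.I.D. Environments

The next lemma is the standard hidden-arm argument (Auer et al. 2002).

**Lemma 2.** *Draw contexts uniformly from an arrangement, with means given by a reward table and standard Gaussian noise. If $\Delta^2\le NK/(9T)$, then every algorithm has $\mathbb ER(T)\ge\Delta T/4$ for some labelling.*

*Proof.* Choose $h$ uniformly. Fix a context $x$ and condition on all other labels. Then $h(x)$ is uniform on a set $F$ of size $K-k+1\ge\max\{2,K/2\}$.

Let $P_a$ be the law of the history when $h(x)=a$, and $P_0$ the law when all means at $x$ are zero. The context $x$ appears $T/N$ times in expectation, so

$$\sum_{a\in F}\mathrm{KL}(P_0\|P_a)\le\frac{\Delta^2T}{2N}.$$

By Pinsker's and Jensen's inequalities, the probability of playing $h(x)$ in round $t$, given $x_t=x$, is at most

$$\frac1{|F|}+\sqrt{\frac{\Delta^2T}{4N|F|}}\le\frac12+\sqrt{\frac1{18}}\le\frac34 .$$

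Thus every round has expected regret at least $\Delta/4$. ∎

*Proof of Theorem 2, part 1.* It suffices to obtain each of the three terms separately.

First, take the $d$ basis vectors as groups of size one, with $\Delta=\frac13\sqrt{dK/T}$. Every table is exactly linear, with parameter norms at most $\Delta\sqrt d\le1$. Lemma 2 gives regret at least $\sqrt{dKT}/12$.

Second, take $2T$ equally likely contexts and all $\theta_a=0$. Give arm 1 an independent uniformly random mean $\pm\epsilon$ at each context, and give the other arms mean zero. This has the required level because $\bar\epsilon\ge\epsilon/\sqrt K$. Each round shows a new context with probability at least $1/2$, and then has expected regret $\epsilon/2$. Some choice of signs therefore gives regret at least $\epsilon T/4$.

Third, let

$$\Delta=\tfrac18\min\big\{\epsilon\sqrt D,\ (DK^2\bar\epsilon^2/T)^{1/4}\big\}.$$

If $\Delta\le\epsilon$, the second example suffices. Otherwise $\bar\epsilon<\Delta$, which gives $\Delta^2\le DK^2/(4096T)\le1/d$. Lemma 1 applies, and

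$$\frac{NK}{9T}\ge\frac{DK^2\bar\epsilon^2}{2304\,\Delta^2T}\ge\Delta^2 .$$

Lemma 2 gives regret at least $\Delta T/4$. ∎

### 4.2 Adaptive Environments

As in lower bounds for model selection (Marinov and Zimmert 2021), a safe arm makes exploration costly. We build a mixture of misspecified environments whose observations have exactly the same law as those of a well-specified environment. No test can tell the two apart.

*Proof of Theorem 2, part 2.* Let

$$\Delta=\tfrac1{200}\min\big\{\epsilon\sqrt D,\ (DK^2\bar\epsilon^2/B)^{1/3}\big\}.$$

The terms $B$ and $\epsilon T$ follow from the definition of $B$ and from part 1. We may therefore assume $\Delta>\epsilon$ and $\Delta T>B$. The first example in part 1 gives $B\ge\sqrt{dKT}/12$. Using $D\le1.45d$, we obtain

$$\Delta^2\le\frac{DK^2\bar\epsilon^2\,T}{200^3B^2}\le\frac{K\bar\epsilon^2}{10^4},\qquad \Delta\le\frac{DK^2}{200^3B}\le\frac1{4\sqrt d}.\tag{2}$$

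Since $\Delta>\bar\epsilon$, this implies $K>10^4$. Take the arrangement of Lemma 1.

**The misspecified environments.** Choose a uniform labelling $h$ with values in $[K-1]$. All rewards are $\pm1$, so Assumption 2 holds. The contexts are shown in a fixed order, and each is repeated until it is *retired*. Rounds are *live* until all $N$ contexts are retired. After that, $x_t=0$ and $\mu_t=0$.

When a context $x$ begins, the arms of $[K-1]$ that label no earlier context in its group are *open*. There are at least $\lfloor K/2\rfloor$ of them, and each starts with weight $\Lambda_a=1$. Let $p$ be the probability vector proportional to $\Lambda$ on the open arms and zero elsewhere. The means are

$$\mu_t(K)=\Delta/2,\qquad \mu_t(a)=\Delta\big(\mathbf 1\{h(x)=a\}-p_a\big)\quad(a<K).$$

When an open arm $a$ is played and returns $r$, its weight becomes

$$\Lambda_a'=\Lambda_a\,\frac{1+r\Delta(1-p_a)}{1-r\Delta p_a}=\Lambda_a\Big(1+\frac{r\Delta}{1-r\Delta p_a}\Big).\tag{3}$$

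If $\Lambda'_a\notin[1/2,2]$, the environment *tests* $a$ by recording whether $h(x)=a$. A positive test retires $x$. A negative test closes $a$. If fewer than $K/4$ arms then remain open, the environment records $h(x)$ and retires $x$.

At the start of a live round, $p_a\le16/K$ for all $a$. By (2), subtracting $\Delta p_a$ changes a mean by at most $\bar\epsilon/2$. By Lemma 1, every $h$ therefore gives an environment of level $(\epsilon,\bar\epsilon)$.

**A well-specified environment with the same law.** Call the contexts, actions, rewards and records the *transcript*. Update (3) is Bayes' rule. By induction, $p$ is the conditional law of $h(x)$ given the transcript. Under the mixture over $h$, the reward of any arm $a<K$ therefore has conditional mean zero, so it is a fair sign.

Now let $\theta_K=\theta_0$ and $\theta_a=0$ for $a<K$, with no model error. This environment runs the same rules (3) and draws each record using the current $p$. It is adaptive and well-specified, and its transcript has the same law as under the mixture.

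Let $M$ count the live rounds in which an arm $a<K$ is played. Each such round costs $\Delta/2$ in the well-specified environment. Hence $\mathbb EM\le2B/\Delta$ under the common law.

**Few contexts are retired.** In (3), the reward $r$ is a fair sign, $\Lambda_a\in[1/2,2]$, and $\Delta,p_a\le1/4$. Therefore

$$|\Lambda'_a-\Lambda_a|\le2.2\Delta,\qquad 0\le\mathbb E[\Lambda_a'-\Lambda_a]=\frac{\Lambda_a\Delta^2p_a}{1-\Delta^2p_a^2}\le\Delta^2,$$

where the expectation is conditional on the past. So $(\Lambda_a-1)^2$ grows by at most $7\Delta^2$ in conditional expectation.

Sum this quantity over all context–arm pairs, freezing each weight after its last update. Every tested pair contributes at least $1/4$. The expected number of tests is thus at most $28\Delta^2\,\mathbb EM\le56\Delta B$.

At a test, the tested weight is at most 3 and the other open weights total at least $K/10$. So the test is positive with conditional probability at most $30/K$. A retirement without a positive test needs at least $K/5$ tests. The expected number of retirements is therefore at most

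$$\frac{35}K\cdot56\Delta B\le\frac{KD\bar\epsilon^2}{512\Delta^2}\le\frac N2,$$

by the choice of $\Delta$. By Markov's inequality, every round is live with probability at least $1/2$.

**Regret.** Under the mixture, the best arm in a live round has mean at least $3\Delta/4$. Given the transcript and the action, the mean of the played arm has expectation at most $\Delta/2$. The expected regret is thus at least $\Delta T/8$ on average over $h$, and hence for some $h$. ∎

## 5 Closing Remarks

With one parameter per arm, a learner can check its model on a few arms for much less than it would cost to correct the model on all of them. In oblivious environments this yields, at long horizons, the optimal regret up to logarithms at every misspecification level at once. In adaptive environments a wrong model can be undetectable, and the learner must trade regret under a correct model against regret under a wrong one.

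These guarantees concern ALE, not BLTS or BLUCB themselves. ALE enumerates schedules and a net, and we make no claim about its practical performance. We have not optimized the logarithmic factors. Our adaptive lower bound uses history-dependent model errors, so the exact trade-off for adaptive contexts with a fixed reward function remains open.

## References

- Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Amortila, P.; Cao, T.; and Krishnamurthy, A. 2024. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216.
- Andoni, A.; Krauthgamer, R.; and Onak, K. 2011. Streaming algorithms via precision sampling. *FOCS*.
- Auer, P. 2002. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
- Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
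- Ben-David, S.; Pál, D.; and Shalev-Shwartz, S. 2009. Agnostic online learning. *COLT*.
- Chu, W.; Li, L.; Reyzin, L.; and Schapire, R. 2011. Contextual bandits with linear payoff functions. *AISTATS*.
- Dimakopoulou, M.; Zhou, Z.; Athey, S.; and Imbens, G. 2019. Balanced linear contextual bandits. *AAAI*. arXiv:1812.06227.
- Du, S.; Kakade, S.; Wang, R.; and Yang, L. 2020. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
- Foster, D.; Gentile, C.; Mohri, M.; and Zimmert, J. 2020. Adapting to misspecification in contextual bandits. *NeurIPS*. arXiv:2107.05745.
- Foster, D., and Rakhlin, A. 2020. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. arXiv:2002.04926.
- Jin, T. 2026. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- Krishnamurthy, S. K.; Hadad, V.; and Athey, S. 2021. Adapting to misspecification in contextual bandits with offline regression oracles. arXiv:2102.13240.
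- Lattimore, T.; Szepesvári, C.; and Weisz, G. 2020. Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Marinov, T., and Zimmert, J. 2021. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*.
- Neu, G., and Olkhovskaya, J. 2020. Efficient and robust algorithms for adversarial linear contextual bandits. arXiv:2002.00287.
- Takemura, K.; Ito, S.; Hatano, D.; Sumita, H.; Fukunaga, T.; Kakimura, N.; and Kawarabayashi, K. 2021. A parameter-free algorithm for misspecified linear contextual bandits. *AISTATS*.
- Vovk, V.; Takemura, A.; and Shafer, G. 2005. Defensive forecasting. *AISTATS*.

## Appendix A: Proof of the Regret Bounds

### A.1 Preliminaries

We analyze one epoch, conditionally on the history before it, and let it run to the horizon with alarms ignored. The actual epoch is an initial segment of this run. We have $J+1\le L$ and $|\mu_t(a)|\le2$, so one round costs at most 4. Lemmas 3, 4, 5 and 7 hold outside failure events whose probabilities are added in Section A.5.

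Whenever layer $\ell$ computes a forecast for arm $a$, define its excess errors

$$e_j=\big(|g_{t,\ell}(a)-\mu_t(a)|-j\Delta_\ell\big)_+\in[0,3],\qquad j\in\{6,10\}.$$

Let $Q^{(j)}_{\ell,a}(n)$ be the sum of $e_j^2$ over all such rounds $t\le n$, whether or not $a$ is played. Put $Q^{(j)}_\ell=\sum_aQ^{(j)}_{\ell,a}$.

We use Ville's inequality: a nonnegative supermartingale ever exceeds $e^z$ times its initial value with probability at most $e^{-z}$. It has two standard consequences.

**(M1)** Suppose $\lambda_t$ is determined before $\eta_t$. For either fixed sign, with probability at least $1-e^{-z}$, all partial sums satisfy

$$\pm\sum\lambda_t\eta_t\le\tfrac14\sum\lambda_t^2+2z.$$

The supermartingale is $\exp(\pm\frac12\sum\lambda_t\eta_t-\frac18\sum\lambda_t^2)$.

**(M2)** Suppose $X_t\in[0,m]$ is adapted, with conditional means $\bar X_t$. Each of

$$\sum X_t\le2\sum\bar X_t+mL,\qquad\sum\bar X_t\le2\sum X_t+2mL$$

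holds for all partial sums with probability at least $1-e^{-L}$. This follows from $e^u\le1+2u$ and $e^{-u}\le1-u/2$ on $[0,1]$.

When (M2) is applied to a single layer, we condition on everything before that layer chooses its branch.

Finally, a regression round of $(\ell,a)$ multiplies $\det V$ by at least $1+\Delta_\ell^2/\beta^2\ge\exp(\Delta_\ell^2/(2\beta^2))$. Since $\det V\le(1+T/d)^d\le e^{dL}$,

$$\#\{\text{regression rounds of }(\ell,a)\}\le2dL\beta^2/\Delta_\ell^2.\tag{4}$$

### A.2 From Forecast Errors to Regret

**Lemma 3.** *For all $n$ and all $\omega\ge\rho$, the regret in the first $n$ rounds of the epoch is at most*

$$C\Big(\omega n+\rho T+\frac{dKL\beta^2}\rho\Big)+\sum_{\ell:\Delta_\ell\ge\omega}\frac{Q_\ell^{(10)}(n)}{\Delta_\ell}.$$

*Proof.* Suppose layer $\ell$ reduces $A$ to $A'$ in round $t$. Write $\Delta=\Delta_\ell$, and let $E_\ell$ be the largest $e_{10}$ over $A$. All forecasts on $A$ are accurate within $10\Delta+E_\ell$.

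If the best arm of $A$ is discarded, a retained arm has a forecast larger by more than $22\Delta$. Since $2E_\ell-2\Delta\le E_\ell^2/(2\Delta)$, we obtain

$$\max_A\mu_t-\max_{A'}\mu_t\le\frac{E_\ell^2}{2\Delta},\qquad\max_A\mu_t-\min_{A'}\mu_t\le42\Delta+2E_\ell\le44\Delta+\frac{E_\ell^2}{2\Delta}.$$

Let $\ell_t$ be the layer at which round $t$ ends, with $\ell_t=J+1$ if it passes all layers. Let $k$ be the largest layer below $\ell_t$ with $\Delta_k\ge\omega$. Apply the first inequality before layer $k$ and the second at layer $k$. The regret of the round is at most

$$88\max\{\omega,\Delta_{\ell_t}\}+\sum_{\ell\le k}\frac{E_\ell^2}{2\Delta_\ell}.$$

If there is no such $k$, the maximum is at least 1 and the first term alone suffices.

It remains to sum $\Delta_{\ell_t}$. By (4), regression rounds contribute at most $4dKL\beta^2/\rho$. Training and audit rounds have conditional mean contribution at most $\sum_\ell2q_\ell\Delta_\ell\le\rho$ per round. By (M2), their total is at most $2\rho T+L$. The remaining rounds contribute at most $\rho T$. ∎

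### A.3 Accuracy of the Forecasts

Define

$$S(\Delta)=\sum_a\big\lfloor2dL\epsilon_a^2/\Delta^2\big\rfloor .$$

This function is nonincreasing, and

$$S(\Delta)\le2dKL\bar\epsilon^2/\Delta^2,\qquad S(\Delta)=0\ \text{ if }\ \Delta\ge2\epsilon\sqrt{dL}.\tag{5}$$

Set $s_0=0$ in the setting of part 1 of Theorem 1, and $s_0=\lfloor4dL/\beta^2\rfloor$ in that of part 2.

**Lemma 4.** *Let $\Delta=\Delta_\ell\ge\epsilon$. Each arm $a$ has a schedule $\sigma_a$, depending on the run, with*

$$\|\sigma_a\|_1\le\lfloor2dL\epsilon_a^2/\Delta^2\rfloor+s_0,$$

*such that $|f_t^{\sigma_a}-\mu_t(a)|\le3\Delta$ whenever layer $\ell$ computes a forecast for $a$.*

*Proof.* Put $\xi_u=\mu_u(a)-x_u^\top\theta_a$. With sums over the regression rounds of $(\ell,a)$,

$$b-V\theta_a=U+U',\qquad U=\sum\xi_ux_u,\qquad U'=\sum\eta_ux_u-\theta_a .$$

We modify $U$ and $U'$ as the run proceeds. In a forecast round, while $|x_t^\top V^{-1}U|>\Delta$, *repair* $U$ by subtracting

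$$\operatorname{sign}(x_t^\top V^{-1}U)\,\frac{\beta^2}{\Delta}\,x_t .$$

Do the same for $U'$. In such a round $\|x_t\|_{V^{-1}}\le\Delta/\beta$. Each repair therefore lowers the squared $V^{-1}$-norm of the repaired vector by at least $2\beta^2-\beta^2=\beta^2$, and the repairs terminate.

Let coordinate $t$ of $\sigma_a$ be the net number of copies of $(\beta^2/\Delta)x_t$ added in round $t$. The corresponding prediction is within $2\Delta$ of $x_t^\top\theta_a\in[-1,1]$, and hence within $3\Delta$ of $\mu_t(a)$. It remains to count the repairs. The claimed count is at most $6dL$, so it also shows that $\sigma_a$ is a schedule.

*Repairs of $U$.* In a regression round,

$$\|U+\xi x\|^2_{(V+xx^\top)^{-1}}=\max_z\big\{2z^\top U-z^\top Vz+2\xi z^\top x-(z^\top x)^2\big\}\le\|U\|_{V^{-1}}^2+\xi^2 .$$

The squared norm starts at zero. By (4), its total increase is at most $2dL\beta^2\epsilon_a^2/\Delta^2$. So there are at most $2dL\epsilon_a^2/\Delta^2$ repairs.

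*Repairs of $U'$, adaptive case.* Let $m$ be their number so far. We use the mixture method of Abbasi-Yadkori, Pál and Szepesvári (2011), applied to

$$e^{m\beta^2/2}\,\frac{\exp(\frac12\|U'\|^2_{V^{-1}})}{\sqrt{\det V}}=\frac{e^{m\beta^2/2}}{(2\pi)^{d/2}}\int\exp\big(z^\top U'-\tfrac12z^\top Vz\big)\,dz .$$

A repair does not increase the left side. A regression round multiplies the integrand by $\exp(\eta_tz^\top x_t-(z^\top x_t)^2/2)$, which has conditional mean at most 1. The process is thus a supermartingale with initial value at most $e^{1/2}$. With probability at least $1-e^{-L}$,

$$m\beta^2\le2L+1+dL\le4dL.$$

*Repairs of $U'$, oblivious case.* Give each layer $0,\dots,J+1$ an independent copy of all noise vectors, and let a round that ends at layer $\ell$ use copy $\ell$. The layer and the arm are chosen before the noise is seen, so this does not change the law of the run.

Condition on the learner's randomness and on the copies of layers below $\ell$. These determine which rounds reach layer $\ell$ and with which sets $A$. They therefore determine the regression rounds and the matrices of layer $\ell$.

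Hence $x_t^\top V^{-1}\sum\eta_ux_u$ is a fixed linear combination of independent 1-sub-Gaussian variables. Its squared coefficients sum to at most $\|x_t\|^2_{V^{-1}}$. Also $|x_t^\top V^{-1}\theta_a|\le\|x_t\|_{V^{-1}}$. For each forecast round, with probability at least $1-2e^{-L}$, the unrepaired vector satisfies

$$|x_t^\top V^{-1}U'|\le(1+\sqrt{2L})\,\Delta/\beta\le\Delta .$$

On these events $U'$ is never repaired. ∎

**Lemma 5.** *If $\Delta_\ell\ge\epsilon$, then for all $n$,*

$$Q_\ell^{(6)}(n)\le\frac{CKL}{q_\ell}\big(1+Ks_0+S(\Delta_\ell)\big).$$

*Proof.* Consider a training round of $(\ell,a)$, and write $\mu=\mu_t(a)$. For a schedule with coefficient $\lambda$ in the update, put $u=\lambda(\mu-g)/20$. Since $|\lambda|\le2$ and $|\mu-g|\le3$, we have $|u|\le0.3$ and $u^2\le9\lambda^2/400$.

The conditional mean of the factor that multiplies $W^\sigma$ is at most

$$\exp\big(u+\lambda^2/800-\lambda^2/40\big)\le e^{u-u^2}\le1+u .$$

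By (1), the $W$-weighted sum of the numbers $u$ is zero. So $\prod_a\sum_\sigma W^\sigma_{\ell,a}$ is a supermartingale. Its initial value is at most

$$\Big(\sum_{j\in\mathbb Z}e^{-L|j|}\Big)^{KT}\le\exp(4KTe^{-L})\le2.\tag{6}$$

For a tuple of schedules $(\sigma_a)_a$, put $m=\sum_a\|\sigma_a\|_1$. In a training round of $(\ell,a)$, let $\lambda_t$ be the coefficient of $\sigma_a$. In other rounds let $\lambda_t=0$. With probability at least $1-3e^{-L}$, all tuples satisfy, at all times,

$$\sum_aG_{\ell,a}^{\sigma_a}\le20(Lm+L+1),\qquad\sum\lambda_t\eta_t\ge-\tfrac14\sum\lambda_t^2-2L(1+m).$$

The first bound is Ville's inequality. The second is (M1) with $z=L(1+m)$, summed over tuples using (6).

These bounds hold in particular for the tuple of Lemma 4, which has $m\le Ks_0+S(\Delta_\ell)$. For that tuple,

$$\lambda_t(\mu-g)\ge|\lambda_t|\big(|f_t^{\sigma_a}-g|-3\Delta_\ell\big)=\lambda_t^2,\qquad|\lambda_t|\ge e_6 .$$

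Its total score is therefore at least $\frac14\sum\lambda_t^2-2L(1+m)$. It follows that the sum of $e_6^2$ over the trained arms is at most $168L(1+m)$.

The conditional means of this sum add up to $(q_\ell/K)\,Q_\ell^{(6)}(n)$. Applying (M2) finishes the proof. ∎

### A.4 Accuracy of the Audit

We use the following form of precision sampling.

**Lemma 6.** *Fix $y\in[0,\infty)^K$ and let $Y=\min_{i\le L}\max_ay_a/\pi_i(a)$. Then*

$$\Pr\Big(Y>\frac{3\|y\|_1}K\Big)\le e^{-L},\qquad\Pr\Big(Y<\frac{\|y\|_1}{2KLH}\Big)\le Le^{-L}.$$

*Proof.* Assume $y\ne0$. For one permutation, the event $y_a/\pi_i(a)>3\|y\|_1/K$ has probability at most $y_a/(3\|y\|_1)$. It occurs for some $a$ with probability at most $1/3$, and hence for all $L$ permutations with probability at most $3^{-L}$.

For the second bound, sort the entries as $y_{(1)}\ge\dots\ge y_{(K)}$. Some $j$ has $jy_{(j)}\ge\|y\|_1/H$. Let $m=\lceil KL/j\rceil\le2KL/j$. Under one permutation, the probability that all of the $j$ largest entries have rank above $m$ is at most $(1-m/K)_+^j\le e^{-L}$. Otherwise

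$$\max_a\frac{y_a}{\pi_i(a)}\ge\frac{y_{(j)}}m\ge\frac{\|y\|_1}{2KLH}.$$

Take a union bound over $i$. ∎

**Lemma 7.** *In an oblivious environment, for all $\ell$ and $n$,*

$$Z_\ell(n)\le\frac{6q_\ell}{KL}\,Q^{(6)}_\ell(n)+13dL .$$

*If $\Delta_\ell\ge\epsilon$, then also*

$$Z_\ell(n)\ge\frac{q_\ell}{16KL^4}\,Q_\ell^{(10)}(n)-7dL .$$

*Proof.* Fix $(\ell,i,a)$ and write $\Delta=\Delta_\ell$. Whenever layer $\ell$ forecasts $a$, this triple is audited with probability $\nu=q_\ell/(LH\pi_i(a))$. Sums below run over its audits. By (M1) with $z=2dL$, all $\vartheta\in\mathcal N$ satisfy

$$\Big|\sum\lambda_t\eta_t\Big|\le\tfrac14\sum\lambda_t^2+4dL .$$

For any $\vartheta$, the noiseless part of a score increment is

$$\lambda(\mu-g)-6\Delta|\lambda|-\lambda^2/2\le|\lambda|e_6-\lambda^2/2\le e_6^2-\lambda^2/4 .$$

With (M2), this gives

$$\max_\vartheta Z^\vartheta_{\ell,i,a}\le\sum e_6^2+4dL\le2\nu\,Q^{(6)}_{\ell,a}+13dL.\tag{7}$$

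Now let $\Delta\ge\epsilon$, and let $\vartheta$ be a net point nearest to $\theta_a$. Then $|x_t^\top\vartheta-\mu_t(a)|\le\rho+\epsilon\le2\Delta$. Its coefficients therefore satisfy

$$\lambda(\mu-g)\ge\lambda^2+6\Delta|\lambda|,\qquad|\lambda|\ge e_{10}.$$

With (M2), this gives

$$\max_\vartheta Z^\vartheta_{\ell,i,a}\ge\tfrac14\sum e_{10}^2-4dL\ge\tfrac18\nu\,Q^{(10)}_{\ell,a}-7dL.\tag{8}$$

The permutations affect only which arm is played in an audit round, and the rewards of those rounds enter only the audit scores. Because the environment is oblivious and alarms are ignored, the vectors $(Q^{(j)}_{\ell,a}(n))_a$ are independent of the permutations.

For each $(\ell,n)$, apply the first bound of Lemma 6 with $j=6$ and the second with $j=10$. Take $\min_i\max_a$ in (7) and (8), and use $1\le H\le L$. ∎

### A.5 Proof of Theorem 1

In units of $e^{-L}$, the failure probabilities in one epoch are at most $1$ for Lemma 3, $2KTL$ for Lemma 4, $4L$ for Lemma 5, and $4KL^2+TL(L+1)$ for Lemma 7. There are at most $L$ epochs. Since $L^3\le11e^{L/2}$, the total failure probability is at most

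$$13KTL^3e^{-L}\le143KTe^{-L/2}\le\delta.$$

We work outside these events.

**Part 1.** Consider an epoch with resolution $\rho\le1$ that lasts $n$ rounds. The initial choice of $\rho$ ensures $\tau\ge dL$. No alarm was raised before the last round, so $Z_\ell(n-1)\le\tau$. For every layer with $\Delta_\ell\ge\epsilon$, Lemma 7 gives

$$\frac{Q_\ell^{(10)}(n-1)}{\Delta_\ell}\le\frac{128KL^4\tau}{q_\ell\Delta_\ell}=\frac{256\rho T}L .$$

Apply Lemma 3 with $\omega=\max\{\rho,\epsilon\}$, use $dKL\beta^2/\rho\le4\rho T$, and add at most 4 for the last round. The regret of the epoch is at most

$$C(\epsilon n+\rho T).\tag{9}$$

This also holds trivially if $\rho>1$.

Next suppose $\rho\ge\epsilon$. Then Lemma 5 applies to every layer, with $s_0=0$. Together with Lemma 7, it shows that at all times

$$\max_\ell Z_\ell\le C\big(dL+S(\rho)\big).$$

By (5), the right side is at most $\tau=\rho^2T/(KL^6)$ whenever

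$$\rho\ge\rho^*:=C'\Big[\sqrt{dKL^7/T}+\epsilon+\min\big\{\epsilon\sqrt{dL},\ (dK^2L^7\bar\epsilon^2/T)^{1/4}\big\}\Big],$$

for a large enough constant $C'$. An epoch with such a resolution raises no alarm.

The resolutions used are therefore at most $2\rho^*$, and they sum to at most $4\rho^*$. Summing (9) over the epochs gives $R(T)\le C(\epsilon T+\rho^*T)$, as claimed.

**Part 2.** If $\rho>1$, then $B>T$ and the claim is trivial. Otherwise use Lemmas 3 and 5, together with $Q^{(10)}\le Q^{(6)}$. For every $\omega\ge\max\{\rho,\epsilon\}$,

$$R(T)\le C\Big[\omega T+\frac{dKL\beta^2+KL^3(1+Ks_0)}{\rho}+\frac{KL^3S(\omega)}\rho\Big].$$

If $\sqrt K\ge5d$, then $s_0=0$. Otherwise $Ks_0\le4d\sqrt K\le20d\min\{d,\sqrt K\}$. In both cases the middle term is at most $CB$, by the assumption on $B$ and because $\rho\ge B/T$.

Choose

$$\omega=\max\Big\{\rho,\ \epsilon,\ \min\big\{2\epsilon\sqrt{dL},\ (dK^2L^4\bar\epsilon^2/B)^{1/3}\big\}\Big\}.$$

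By (5), the last term is either zero or at most $2\omega T$. Since $\rho T\le2B$, the stated bound follows. ∎
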